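\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\DD}{\mathcal D}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}

\title{Converse Theorems for the Gramian Filter in Fixed-Time Parameter Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-time adaptation laws for safe control commonly rest on a filter that accumulates the Gramian of the regressor. We prove converse theorems for this construction. They concern a noise-free scalar output and estimators that consist of a static readout and a differential equation driven by the measured signals, but not by their derivatives. For analytic models and time-invariant analytic filters, exact finite-time identification is possible only if, locally in the parameter, a Gramian filter built on suitable features achieves it too. For the model $y=\theta_1+e^{\theta_2w}$ it is impossible at every order. For a linear regression on $p$ linearly independent features whose ratios have transcendence degree $r-1$, every such filter needs at least $p+rp-r(r-1)/2$ states, however long the settling time. The least-squares filter attains this bound for polynomial regression in one variable and whenever $r=p$. The latter case costs $p(p+3)/2$ states, even if the features depend on a single scalar. For continuously differentiable filters and unrestricted persistently exciting regressors, the minimal order is exactly $p(p+1)/2+1$ at every excitation level below the largest possible one.
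\end{abstract}

\section{Introduction}

A controller that does not know the parameters of its plant has to keep a margin from the boundary of the safe set. Robust adaptive control barrier functions tie this margin to a bound on the estimation error \cite{lopez}. Black, Arabi and Panagou \cite{black} drive the bound to zero in fixed time, so that the whole safe set becomes available. Their adaptation law has two stages. A filter accumulates the Gramian $P$ of the regressor together with a vector $Q=P\theta$, and a non-Lipschitz law steers the estimate to $P^{-1}Q$. The learning takes place in the first stage. That stage goes back to \cite{kreisselmeier}, and versions of it underlie the estimators of \cite{adetola,na,drem}.

The Gramian filter has two costs. The model must be written as a linear regression, and $p$ parameters require $p(p+3)/2$ states, whereas a gradient law converges exponentially with $p$. Particular schemes have been compared by their number of integrators \cite{gaudio}, and there are alternatives based on delays \cite{ortega}, resets \cite{saoud} and stored samples \cite{chowdhary}. We know of no published result that says whether a different smooth filter could avoid either cost. Such a filter could be nonlinear, could use an arbitrarily long record, and would have to be correct only on data that are consistent with some parameter.

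We show that, among time-invariant analytic filters driven by the measured signals alone, both costs are necessary. If any such filter identifies an analytic model exactly, then the model satisfies an implicit linear regression, and a Gramian filter identifies it locally (Theorem~\ref{thm:form}). For linear regressions we bound the order from below in terms of the algebraic relations among the features (Theorem~\ref{thm:order}). In particular, for unrestricted regressors not one state of the filter in \cite{black} can be saved. If analyticity is weakened to continuous differentiability, exactly $p-1$ states can be saved, and we give a filter that saves them (Theorem~\ref{thm:smooth}).

The closest lower bounds come from learning theory. The results of \cite{sharan,openai} trade bits of memory against samples and accuracy in Gaussian regression, and do not restrict real-valued states. The paper \cite{alvarez} finds the dimension of a continuous summary that must reproduce one prescribed estimator, ridge regression, on arbitrary data. Theorem~\ref{thm:form} is a deterministic counterpart of the Koopman--Pitman--Darmois theorem on sufficient statistics \cite{koopman}, and it shares its Lie-algebraic viewpoint with the theory of finite-dimensional stochastic filters \cite{hazewinkel}. Ljung and Glad \cite{ljung} also reduce identifiable models to linear regressions, but they use derivatives of the signals. Our proofs borrow three further ideas: counting communicated real numbers by Jacobian ranks \cite{abelson}, the fact that a reversible computation retains its intermediate results \cite{bennett}, and the use of abstract derivations to exploit algebraic independence \cite{ax}.

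Section II recalls the Gramian filter and the tools that we cite. Section III states the problem, and Section IV proves the three theorems. Section V applies them to Gaussian features and to an exponential model. Section VI describes what remains open.

\section{Mathematical Preliminaries}

Analytic means real-analytic, and $\|\cdot\|$ is the Euclidean norm. The \emph{generic rank} of an analytic matrix on a connected open set is its largest rank, which is attained on an open set of full measure. The flow of a vector field $X$ is $e^{\tau X}$.

\subsection{Safety Margins and the Gramian Filter}

The plants of \cite{black} have the form
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u+\Delta(x)\theta,\qquad \theta\in\R^p .
\end{equation}
Given a bound $\|\theta-\hat\theta(t)\|_\infty\le\eta(t)$, the safety constraint $h(x)\ge0$ is tightened to $h(x)\ge\frac12\mathrm{Tr}(\Gamma^{-1})\eta^2$, where $\Gamma\succ0$ is a gain. The margin vanishes only when the estimate is exact.

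Prefiltering turns \eqref{eq:plant} into a linear regression. We consider a single output $y=\phi^T\theta$, since a law that works for every persistently exciting matrix regressor must work for those with one nonzero row. The regressor is \emph{persistently exciting} (PE) if, for some $T,\mu>0$,
\begin{equation}\label{eq:pe}
\int_t^{t+T}\phi\phi^T\,ds\succeq\mu I\qquad\forall t\ge0 .
\end{equation}
The least-squares Gramian filter starts from zero and obeys
\begin{equation}\label{eq:pq}
\dot P=-\ell_eP+\phi\phi^T,\qquad \dot Q=-\ell_eQ+\phi y,
\end{equation}
with $\ell_e\ge0$. Under \eqref{eq:pe} it gives $P^{-1}Q=\theta$ for all $t\ge T$.

\subsection{Orbits of Analytic Vector Fields}

\begin{Lemma}[\cite{nagano,krener}]\label{lem:nagano}
Let $\mathfrak L$ be the Lie algebra generated by a family of analytic vector fields. Through each point $z_0$ passes a connected immersed analytic submanifold, called its leaf, which is invariant under the flows of $\mathfrak L$ and has tangent space $\mathfrak L(z)$ at each of its points $z$. If the leaf has dimension $d$, the family contains $X_1,\dots,X_d$ such that $\tau\mapsto e^{\tau_dX_d}\cdots e^{\tau_1X_1}z_0$ has rank $d$ at some arbitrarily small $\tau_1,\dots,\tau_d>0$.
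\end{Lemma}

\subsection{Specialization}

Let $\LL\supset\R$ be a field, and let $\xi$ be a finite tuple of subspaces of $\LL^p$. A tuple $\bar\xi$ of subspaces of $\C^p$, of the same dimensions, is a \emph{specialization} of $\xi$ if its Pl\"ucker coordinates satisfy every real multihomogeneous equation satisfied by those of $\xi$. In particular, the dimension of a sum of subspaces cannot increase under specialization. We use two standard facts \cite{weil}.
\begin{itemize}
\item[(S1)] A specialization of $\xi$ extends to one of any longer tuple $(\xi,\xi')$.
\item[(S2)] If $\xi$ and $\xi'$ are defined over subfields that are linearly disjoint over $\R$, then any specializations of the two form a specialization of $(\xi,\xi')$.
\end{itemize}

\section{Problem Formulation}

Let $W\subset\R^\ell$ and $\Theta\subset\R^p$ be nonempty, open and connected. We measure a signal $w(t)\in W$ and an output
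\begin{equation}\label{eq:model}
y(t)=\psi(w(t),\theta)\in\R,\qquad\theta\in\Theta .
\end{equation}
An \emph{adaptation law of order $N$} is a filter with a readout,
\begin{equation}\label{eq:law}
\dot z=F(z,w,y),\quad z(0)=z_0\in\R^N,\quad \hat\theta=H(z).
\end{equation}

\begin{Assumption}\label{ass:analytic}
The model $\psi$ is analytic. The field $F$ is analytic on $\mathcal Z\times\mathcal Y$, where $\mathcal Z\ni z_0$ is open and $\mathcal Y$ is an open set containing all pairs $(w,\psi(w,\theta))$. The readout $H$ is Borel measurable.
\end{Assumption}

The filter \eqref{eq:pq} with readout $P^{-1}Q$ is an example. We do not count the states of a second stage that merely tracks $H(z)$, as in \cite{black}. Analytic dependence on time can be included by counting a clock as one state.

A \emph{run} of length $m$ consists of a parameter $\theta$ and a signal that takes the values $w_1,\dots,w_m$ for durations $\tau_1,\dots,\tau_m\ge0$. Let $Z_m(\theta,w,\tau)$ be the state at the end of the run, whenever the solution exists. The domain of $Z_m$ is connected, because the durations can be shrunk to zero one at a time, starting from the last. The map $Z_m$ is analytic on a neighborhood of this domain.

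\begin{Definition}\label{def:exact}
The law \eqref{eq:law} is \emph{exact} if, for some $m\ge N$, the equality $H(Z_m)=\theta$ holds on a set of runs of positive Lebesgue measure.
\end{Definition}

\begin{Remark}\label{rem:pe}
Exactness is much weaker than fixed-time convergence under PE. Suppose that $\phi$ is a continuous function of $w$, and that some periodic piecewise constant signal satisfies \eqref{eq:pe} with a constant larger than $\mu$. All uniformly small perturbations of its values and durations then satisfy \eqref{eq:pe}. Draw these perturbations and $\theta$ independently from distributions with densities. If the law settles in finite time on each such signal, the events $\{H(Z_m)=\theta\}$, $m\ge N$, cover the probability space. One of them has positive probability, so the law is exact.
\end{Remark}

\begin{Problem}
Determine which models \eqref{eq:model} admit an exact law. For a linear regression, determine how small the order of such a law can be.
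\end{Problem}

\section{Main Results}

We first show that exactness, however late it occurs, is already visible near the initial state. Write $X_{w,\theta}(z)=F(z,w,\psi(w,\theta))$.

\begin{Lemma}\label{lem:graph}
Let Assumption~\ref{ass:analytic} hold, and let the law be exact, with $m$ as in Definition~\ref{def:exact}. There are $\theta^0\in\Theta$, a splitting of coordinates $z=(\zeta,\xi)\in\R^d\times\R^{N-d}$, and an analytic map $G$ on a product of balls around $(\theta^0,\zeta_0)$ with these properties:
\begin{enumerate}
\item The graph $M(\theta)=\{\xi=G(\theta,\zeta)\}$ is a neighborhood of $z_0$ in its leaf for the family $\{X_{w,\theta}\}_{w\in W}$.
\item Writing $Z_m=(\zeta_m,\xi_m)$, the map $(\theta,\zeta_m)$ has generic rank $p+d$.
\item The matrix $\partial G/\partial\theta$ has generic rank $p$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Choose $\theta^0$ to maximize the dimension $d$ of the leaf through $z_0$. Choose iterated brackets $Y_1,\dots,Y_d$ that are independent at $z_0$ for $\theta=\theta^0$. They depend analytically on $\theta$ and remain independent nearby. By maximality of $d$, the map $s\mapsto e^{s_1Y_1}\cdots e^{s_dY_d}z_0$ parametrizes a neighborhood of $z_0$ in the leaf for every nearby $\theta$. The implicit function theorem gives (i). Since $m\ge N\ge d$, Lemma~\ref{lem:nagano} gives (ii).

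Suppose that (iii) fails. For small durations and $\theta$ near $\theta^0$ we have
\begin{equation}\label{eq:graph}
\xi_m=G(\theta,\zeta_m).
\end{equation}
Hence $Z_m$ has rank below $p+d$ on an open set, and therefore everywhere. On the other hand, $(\theta,Z_m)$ has generic rank at least $p+d$. Near almost every run, the level sets of $Z_m$ are thus manifolds on which some component of $\theta$ has nonzero differential. The readout is constant on each of them. By the constant rank theorem and Fubini's theorem, $\{H(Z_m)=\theta\}$ is null, which contradicts exactness.
\end{proof}

\subsection{The Form of an Exact Filter}

For an analytic feature map $\nu:\mathcal Y\to\R^q$, define
\begin{equation}\label{eq:V}
V(\theta)=\spn\{\nu(w,\psi(w,\theta)):w\in W\}.
\end{equation}
Each vector $\lambda\perp V(\theta)$ gives an implicit linear regression $\lambda^T\nu(w,y)=0$. For $y=\phi^T\theta$ one takes $\nu=(\phi,y)$.

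\begin{Theorem}\label{thm:form}
For an analytic model \eqref{eq:model}, the following are equivalent.
\begin{enumerate}
\item Some law of finite order that satisfies Assumption~\ref{ass:analytic} is exact.
\item For some analytic feature map $\nu$, the map $\theta\mapsto V(\theta)$ is injective on a nonempty open subset of $\Theta$.
\item For some analytic feature map $\nu$ and some Borel readout, the Gramian filter $\dot\Sigma=\nu\nu^T$, $\Sigma(0)=0$, is exact.
\end{enumerate}
\end{Theorem}

\begin{proof}
Clearly (iii) implies (i). Assume (ii), and shrink the open set to one, $\Theta'$, on which $\dim V$ is constant. Then $V$ is a continuous injection of $\Theta'$ into a Grassmannian, so its inverse is Borel. The range of $\Sigma$ is the span of the features observed so far. It equals $V(\theta)$ on a nonempty open set of runs with $\theta\in\Theta'$, for every length $m\ge q$. The readout $V^{-1}(\operatorname{range}\Sigma)$ gives (iii).

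Assume (i). By Lemma~\ref{lem:graph}, there is an open set $\Theta'$ on which $\theta\mapsto G(\theta,\cdot)$ is injective. Let $\nu_n(w,y)$ list the partial derivatives of $F(\cdot,w,y)$ at $z_0$ of orders $0$ to $n$, and define $V_n$ from $\nu_n$ by \eqref{eq:V}. By Baire's theorem we can choose $\theta\in\Theta'$ at which every $V_n$ has locally constant dimension and, as an analytic map into a Grassmannian, locally constant rank $\kappa_n$. Since $V_n$ is the image of $V_{n+1}$ under a fixed projection, $\kappa_n$ is nondecreasing. If $\kappa_n=p$ for some $n$, then (ii) holds.

Otherwise $\kappa_n$ has a constant value less than $p$ for $n\ge n_0$. Take a nonconstant analytic curve $\theta(s)\in\Theta'$, with $\theta(0)=\theta$, along which $V_{n_0}$ is constant. For $n\ge n_0$, the level sets of $V_n$ and $V_{n_0}$ through $\theta$ are locally nested manifolds of equal dimension, so they agree near $\theta$. Consequently
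\[
\nu_n\big(w,\psi(w,\theta(s))\big)\in V_n(\theta)\qquad\forall w\in W
\]
for small $s$, and by analyticity for all $s$.

Thus, to every finite order at $z_0$, the field $X_{w,\theta(s)}$ agrees with a linear combination of fields $X_{w',\theta}$. These are tangent to $M(\theta)$. The normal component of $X_{w,\theta(s)}$ along $M(\theta)$ is analytic and vanishes to infinite order at $z_0$, so it is zero. Hence $M(\theta(s))\subset M(\theta)$ near $z_0$. This gives $G(\theta(s),\cdot)=G(\theta,\cdot)$, contrary to the choice of $\Theta'$.
\end{proof}

\subsection{The Order of an Exact Filter}

We now take $\psi(w,\theta)=\chi(w)^T\theta$, where the analytic features $\chi_1,\dots,\chi_p$ are linearly independent. Define
\begin{equation}\label{eq:r}
r=1+\operatorname{tr.deg}_{\R}\R(\chi_2/\chi_1,\dots,\chi_p/\chi_1).
\end{equation}
Equivalently, $r$ is the dimension of the smallest algebraic cone $\mathcal V\subset\C^p$ that contains $\chi(W)$. This cone is irreducible because $W$ is connected, and it spans $\C^p$. We have $r=p$ exactly when the features satisfy no homogeneous polynomial identity. This can happen for scalar $w$.

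\begin{Theorem}\label{thm:order}
Under Assumption~\ref{ass:analytic}, every exact law for $y=\chi(w)^T\theta$ has order
\begin{equation}\label{eq:bound}
N\ge p+rp-\frac{r(r-1)}2 .
\end{equation}
\end{Theorem}

The proof follows the equations for $\theta$ that the state retains. When the filter first holds $k$ equations, it has recorded both the direction and the duration of the newest measurement. Its flow is invertible, so the dimensions spent on this record are never recovered. Varying $w$ moves the regressor in at most $\ell$ directions, which is too few for \eqref{eq:bound}. We therefore differentiate the Taylor coefficients of the filter by abstract derivations, which supply $r-1$ directions and still respect \eqref{eq:graph}.

\begin{proof}
Take $m$, $\theta^0$ and $G$ from Lemma~\ref{lem:graph}. Put $\vartheta=\theta-\theta^0$ and $a_j=\chi(w_j)$.

\emph{Step 1: Derivations.}
Let $\mathcal O$ be the ring of analytic functions on $W$. Choose $r-1$ algebraically independent ratios in \eqref{eq:r}, and extend them to a transcendence basis of the fraction field of $\mathcal O$ over $\R$. Differentiation with respect to these ratios extends to commuting $\R$-linear derivations $\partial_1,\dots,\partial_{r-1}$ of that field.

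Let $\K$ be the fraction field of the $m$-fold tensor product of $\mathcal O$ over $\R$, viewed as a ring of functions of $w_1,\dots,w_m$. Let $\LL$ be the fraction field of $\K[[\vartheta,\tau_1,\dots,\tau_m]]$. Applying $\partial_l$ to the $j$th tensor factor of every coefficient defines a derivation $\partial_{jl}$ of $\LL$. We call
\[
\partial/\partial\tau_j,\ \partial_{j1},\dots,\partial_{j,r-1}
\]
the $j$th \emph{block}. The blocks and the $\partial/\partial\vartheta_i$ are independent and commute. Their $\LL$-span $\DD$ is therefore closed under brackets. Let $\DD_0=\{D\in\DD:D\theta=0\}$, which is the span of the blocks.

Identify the state $Z_j$ after $j$ segments with its Taylor series, and set $Z_0=z_0$. Then $Z_j$ is a power series in $Z_{j-1}-z_0$, $a_j^T\vartheta$ and $\tau_j$, with coefficients that are analytic functions of $w_j$ alone. If $D\in\DD$ has no component in block $j$, the chain rule gives
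\begin{equation}\label{eq:chain}
DZ_j=A_j\,DZ_{j-1}+b_j\,a_j^TD\theta
\end{equation}
for some vector $b_j$. Here $A_j$ is the derivative of the flow with respect to its initial state. It equals $I$ at $\tau_j=0$, so it is invertible. A flow preserves its own vector field, and hence
\begin{equation}\label{eq:time}
\partial Z_j/\partial\tau_j=A_jX_j,\qquad X_j=F(Z_{j-1},w_j,a_j^T\theta).
\end{equation}

\emph{Step 2: Retained equations.}
Let $\rho_j$ be the rank of $D\mapsto DZ_j$ on $\DD_0$, and set
\[
E_j=\{D\theta:D\in\DD,\ DZ_j=0\},\qquad K_j=E_j^\perp\subset\LL^p .
\]
Thus $E_j$ consists of the parameter directions that the state cannot detect. By rank--nullity, the rank of $D\mapsto DZ_j$ on all of $\DD$ is $\rho_j+\dim K_j$. Block $j$ annihilates $Z_{j-1}$ and $\theta$, so \eqref{eq:chain} gives
\begin{equation}\label{eq:mono}
\rho_j\ge\rho_{j-1},\qquad K_j\subset K_{j-1}+\LL a_j .
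\end{equation}
We also have
\begin{equation}\label{eq:invol}
D\in\DD_0,\ DZ_j=0\quad\Longrightarrow\quad DE_j\subset E_j .
\end{equation}
Indeed, if $v=D'\theta$ and $D'Z_j=0$, then $[D,D']Z_j=0$ and $[D,D']\theta=Dv$.

Clearly $\rho_0=0$ and $K_0=0$. The Taylor coefficients of $G$ are real constants, which every $D\in\DD$ annihilates. If $DZ_m=0$, then \eqref{eq:graph} therefore gives
\[
\frac{\partial G}{\partial\theta}(\theta,\zeta_m)\,D\theta=0 .
\]
By parts (ii) and (iii) of Lemma~\ref{lem:graph}, this matrix has a $p\times p$ minor that is a nonzero series. Hence $K_m=\LL^p$ and
\begin{equation}\label{eq:final}
N\ge p+\rho_m .
\end{equation}

Fix $k\in\{1,\dots,p\}$, and let $j$ be the first index with $\dim K_j\ge k$. By \eqref{eq:mono}, $\dim K_{j-1}=k-1$ and $K_j=K_{j-1}+\LL a_j$. We will prove
\begin{equation}\label{eq:gain}
\rho_j\ge\rho_{j-1}+1+\min\{p-k,\,r-1\}.
\end{equation}

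\emph{Step 3: The direction of the new equation.}
Let $T_j$ be the span of $a_j,\partial_{j1}a_j,\dots,\partial_{j,r-1}a_j$. It has dimension $r$, as is seen after dividing $a_j$ by its first entry. It is annihilated by the gradient at $a_j$ of every real homogeneous polynomial that vanishes on $\mathcal V$. We claim that
\begin{equation}\label{eq:position}
\dim(K_j+T_j)\ge\min\{p,\,k+r-1\}.
\end{equation}

Choose linearly independent smooth points $c_1,\dots,c_k$ of $\mathcal V$ whose span $B$ satisfies
\[
\dim(B+T_{c_i}\mathcal V)=\min\{p,\,k+r-1\}\quad\text{for every }i .
\]
Each of these conditions can be met separately, since $\mathcal V$ spans $\C^p$. Each is Zariski open on the irreducible variety $\mathcal V^k$, so they can be met together.

We show by induction on $l\le j$ that $K_l$ has a specialization $\bar K_l\subset B$. This is trivial for $l=0$. Given $\bar K_{l-1}\subset B$, some $c_i$ lies outside it, because its dimension is less than $k$. The space $K_{l-1}$ is defined over the field of quotients of series whose coefficients involve only $w_1,\dots,w_{l-1}$. Comparing coefficients shows that this field is linearly disjoint over $\R$ from the functions of $w_l$. By (S2), $(\bar K_{l-1},\C c_i)$ specializes $(K_{l-1},\LL a_l)$. Extend this specialization to $K_l$ and $T_l$ by (S1). Then \eqref{eq:mono} gives
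\[
\dim(\bar K_{l-1}+\C c_i+\bar K_l)\le\dim\bar K_{l-1}+1,
\]
so $\bar K_l\subset\bar K_{l-1}+\C c_i\subset B$.

At $l=j$ we obtain $\bar K_j=B$ and $\bar T_j=T_{c_i}\mathcal V$, in each case from an inclusion between spaces of equal dimension. This proves \eqref{eq:position}.

\emph{Step 4: The duration of the new equation.}
Let $\LL'$ be the fraction field of $\K[[\vartheta,\tau_1,\dots,\tau_{j-1}]]$. We regard $Z_j$ as a series in $\tau_j$ over $\LL'$. Matrix ranks do not change under field extension. We claim that $X_j$ is not in the span of the derivatives of $Z_{j-1}$ along blocks $1,\dots,j-1$.

Suppose that $X_j=D_*Z_{j-1}$, where $D_*$ is an $\LL'$-combination of those blocks. By \eqref{eq:chain} and \eqref{eq:time}, $\partial Z_j/\partial\tau_j=D_*Z_j$. Let $J$ be the Jacobian of $Z_j$ with respect to $\vartheta$ and blocks $1,\dots,j-1$. Since the basic derivations commute,
\[
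(\partial/\partial\tau_j-D_*)J=JC
\]
for a matrix $C$ over $\LL'$. The minors of $J$ of any fixed size therefore satisfy a homogeneous linear system for the derivation $\partial/\partial\tau_j-D_*$. If they all vanish at $\tau_j=0$, induction on the powers of $\tau_j$ shows that they vanish identically. Hence
\[
\rank J\le\rank J|_{\tau_j=0}=\rho_{j-1}+k-1 .
\]
By \eqref{eq:chain}, the columns of $J$ that belong to the blocks have rank $\rho_{j-1}$. The projection of $\ker J$ onto the $\vartheta$-coordinates thus has dimension at least $p-k+1$. But it lies in $E_j$, which has dimension $p-k$. This contradiction proves the claim.

\emph{Step 5: Counting.}
Let $U$ be the reduced echelon basis of $E_j=E_{j-1}\cap a_j^\perp$. Its entries lie in $\LL'$. If $D\in\DD_0$ and $DZ_j=0$, then by \eqref{eq:invol} the derivative of each basis vector lies in $E_j$. It is also zero in all pivot positions, so $DU=0$. Therefore $\rho_j$ is also the rank of $D\mapsto(DZ_j,DU)$ on $\DD_0$.

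Setting $\tau_j=0$ cannot increase this rank. The columns become
\[
\begin{pmatrix}DZ_{j-1}\\ DU\end{pmatrix},\qquad
\begin{pmatrix}X_j\\ 0\end{pmatrix},\qquad
\begin{pmatrix}0\\ \partial_{jl}U\end{pmatrix},
\]
where $D$ ranges over the earlier blocks. By Step 4, the upper parts have rank $\rho_{j-1}+1$. If a combination $\partial$ of the $\partial_{jl}$ annihilates $U$, then differentiating $a_j^TU=0$ gives $\partial a_j\in K_j$. By \eqref{eq:position}, the last group of columns therefore has rank at least $\min\{p-k,r-1\}$. This proves \eqref{eq:gain}.

Distinct values of $k$ give distinct indices $j$. Summing \eqref{eq:gain} and using \eqref{eq:mono},
\[
\rho_m\ge\sum_{k=1}^p\min\{p-k+1,\,r\}=rp-\frac{r(r-1)}2 .
\]
Together with \eqref{eq:final}, this is \eqref{eq:bound}.
\end{proof}

\begin{Corollary}\label{cor:minimal}
Under Assumption~\ref{ass:analytic}, the minimal order of an exact law is $p(p+3)/2$ whenever $r=p$. This includes the unrestricted regressor $\chi(w)=w$. For $\chi=(1,w,\dots,w^{p-1})$ with scalar $w$, the minimal order is $3p-1$. In both cases \eqref{eq:pq} attains the minimum and settles by time $T$ under \eqref{eq:pe}.
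\end{Corollary}

\begin{proof}
After linearly dependent entries of $P$ are removed, \eqref{eq:pq} has $p+\dim\spn\{\chi_i\chi_j\}$ states. This is $p(p+3)/2$ when $r=p$. For the monomials it is $3p-1$, and $r=\min\{p,2\}$. Both numbers agree with \eqref{eq:bound}.
\end{proof}

\begin{Remark}
Below the order \eqref{eq:bound}, the estimate is wrong at the end of almost every run of every length $m\ge N$. Any valid error bound $\eta$ is then positive, and so is the safety margin of Section II-A. Stronger excitation or a longer settling time does not change this.
\end{Remark}

\subsection{Continuously Differentiable Filters}

A filter that is not analytic can work in stages and leave finished results untouched. We now find how much this saves for unrestricted regressors with $\|\phi\|\le1$. Taking traces in \eqref{eq:pe} shows that $\mu\le T/p$.

\begin{Theorem}\label{thm:smooth}
Let $0<\mu<T/p$ and $y=\phi^T\theta$.
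\begin{enumerate}
\item Consider a law $\dot z=F(t,z,\phi,y)$, $z(0)=z_0$, $\hat\theta=H(t,z)$, where $F$ and its first derivatives in $(z,\phi,y)$ are continuous and each $H(t,\cdot)$ is Borel. Suppose that, for every $\theta\in\Theta$ and every $C^\infty$ regressor satisfying $\|\phi\|\le1$ and \eqref{eq:pe}, the solution exists for all $t\ge0$ and $\hat\theta(t)=\theta$ for all large $t$. Then $N\ge p(p+1)/2+1$.
\item There is a time-invariant $C^\infty$ law of order $p(p+1)/2+1$, with polynomial readout, such that $\hat\theta(t)=\theta$ for all $t\ge pT$. This holds for every $\theta\in\R^p$ and every piecewise continuous regressor satisfying the same two conditions.
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of (i)]
\emph{Pulse trains.}
Take $\beta\in C_c^\infty(0,1)$ with $|\beta|\le1$, $\int\beta=0$ and $\int\beta^2\ge1-\varepsilon$. Let
\begin{equation}\label{eq:pulse}
\phi(t)=\beta(t/\delta-j+1)\,a_j,\qquad (j-1)\delta\le t\le j\delta .
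\end{equation}
The amplitude $a_j$ ranges over a nonempty open subset $W_j$ of the open unit ball $\mathbb B$. Choose the $W_j$ near the coordinate vectors, in cyclic order, so that any $p$ consecutive amplitudes satisfy $\sum a_ja_j^T\succeq(1-\varepsilon)I$. Even if one amplitude is replaced by an arbitrary point of $\mathbb B$, the integral in \eqref{eq:pe} is at least $(T/p-3\delta)(1-\varepsilon)^2I$. This exceeds $\mu I$ for small $\delta$ and $\varepsilon$.

In this proof, $Z_j(\theta,a_1,\dots,a_j)=z(j\delta)$, which is a $C^1$ map. Let $i$ be the first index for which $Z_i$ is nonconstant on $\Theta\times W_1\times\dots\times W_{i-1}\times\mathbb B$. It exists because the law identifies $\theta$. As $Z_{i-1}$ is constant, $Z_i$ depends only on $(a_i,a_i^T\theta)$, and its value at $a_i=0$ is independent of $\theta$. Hence
\begin{equation}\label{eq:radial}
(\partial Z_i/\partial a_i)\,a_i\ne0
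\end{equation}
at some $(\theta,a_i)$. Replace $\Theta$ and $W_i$ by neighborhoods on which \eqref{eq:radial} holds.

\emph{A regular point.}
Let $\pi$ be the projection onto $\theta$. Define
\[
E_j=\pi(\ker DZ_j),\qquad\rho_j=\rank D_aZ_j,
\]
where $D$ is now the ordinary Jacobian and $D_a$ is its part in the amplitudes. On a dense open set of \emph{regular} points, both Jacobians have locally constant rank.

Near a regular point, $\pi$ has constant rank on each level set of $Z_j$. It maps that level set locally onto a $C^1$ manifold with tangent space $E_j$. It follows that $E_j$ is locally constant on the level sets of $(\theta,Z_j)$.

If $E_j\ne0$ at all regular points, the set $\{H(j\delta,Z_j)=\theta\}$ is meager. Indeed, in constant rank coordinates it lies in the graph of a Borel function, and the Kuratowski--Ulam theorem applies. These sets cover the Baire space $\Theta\times\prod_jW_j$. For some $m$, therefore, $E_m=0$ on a nonempty open set. Fix a point of this set that is regular for all of $Z_1,\dots,Z_m$.

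\emph{Counting.}
The chain rule gives $E_j\supset E_{j-1}\cap a_j^\perp$ and
\[
D_aZ_j=\big[\,A_jD_aZ_{j-1}\quad\partial Z_j/\partial a_j\,\big],
\]
where $A_j$ is invertible. In particular $\rho_j\ge\rho_{j-1}$.

For $e\in\{0,\dots,p-1\}$, let $j$ be the first index with $\dim E_j\le e$. Near our point, $E_j=E_{j-1}\cap a_j^\perp$ has dimension $e$. Suppose that $(\partial Z_j/\partial a_j)\alpha$ lies in the range of $A_jD_aZ_{j-1}$. Then some curve through our point in a level set of $(\theta,Z_j)$ has initial velocity $\alpha$ in the variable $a_j$. Along this curve $E_j$ is constant and orthogonal to $a_j$, so $\alpha\in E_j^\perp$. Consequently $\rho_j\ge\rho_{j-1}+e$.

Step $i$ contributes one further unit. If it is not one of the indices just considered, this follows from \eqref{eq:radial} and $\rho_{i-1}=0$. If it is, then $e=p-1$, and the preceding argument places the kernel of $\partial Z_i/\partial a_i$ in $\R a_i$. By \eqref{eq:radial} the kernel is zero, so $\rho_i=p=e+1$.

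Thus $\rho_m\ge p(p-1)/2+1$. Since $E_m=0$, we conclude that $N\ge\rank DZ_m=\rho_m+p$.
\end{proof}

\begin{proof}[Proof of (ii)]
The filter performs Gaussian elimination one row at a time. Its state consists of a progress variable $s$ and the numbers $m_{kj}$, $1\le k<j\le p+1$, all initially zero. Define the row vectors
\begin{gather*}
m_k=(0,\dots,0,1,m_{k,k+1},\dots,m_{k,p+1}),\\
R^1=(\phi^T,y),\qquad R^{k+1}=R^k-R^k_km_k .
\end{gather*}
Take $\gamma,b\in C_c^\infty(0,1)$ with $\gamma\ge0$, $\int\gamma=1$, $0\le b\le1$, and $b=1$ on the support of $\gamma$. The law is
\begin{subequations}\label{eq:smoothlaw}
\begin{align}
\mu\dot s&=1+\sum_{k=1}^pb(s-k+1)\big((R^k_k)^2-1\big),\\
\mu\dot m_{kj}&=\gamma(s-k+1)\,R^k_kR^k_j .
\end{align}
\end{subequations}
The variable $s$ is nondecreasing, and row $k$ changes only while $k-1<s<k$.

Call a row \emph{valid} if it annihilates $(\theta^T,-1)^T$. Suppose that $m_1,\dots,m_{k-1}$ are valid when $s$ reaches $k-1$. From then on, $R^k$ is valid and its first $k-1$ entries vanish. Moreover, $R^k_k=c^T\phi$ for a constant vector $c$ with $c_k=1$. While $s\le k$,
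\[
\mu\dot s\ge\min\{1,(c^T\phi)^2\}\ge(c^T\phi)^2/\|c\|^2 .
\]
By \eqref{eq:pe}, $s$ reaches $k$ within a further time $T$.

Over this stage, the row $\mu^{-1}\int\gamma(s-k+1)R^k_kR^k\,dt$ is valid. Its $k$th entry is $\int\gamma(s-k+1)\dot s\,dt=1$, so it equals the final value of $m_k$. By induction, all rows are valid and constant from time $pT$ on. They form a unit triangular system for $\theta$, and back substitution is a polynomial readout.
\end{proof}

\begin{Remark}
The bound in (i) does not depend on how a regression is extracted from the plant. Consider $\dot x_0=\bar x^T\theta$, $\dot{\bar x}=u$, with $\bar x\in\R^p$ and zero initial state. This plant has the form \eqref{eq:plant}. Steer $\bar x$ along \eqref{eq:pulse}. Because $\int\beta=0$, the state returns to zero after each pulse, and during pulse $j$ the signals $(x,u)$ depend only on $t$ and $(a_j,a_j^T\theta)$. The proof then applies unchanged to any filter $\dot z=F(t,z,x,u)$ of the same regularity that settles for all these inputs.
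\end{Remark}

\section{Case Study}

\subsection{Gaussian Features}

Let an unknown function of one variable be modelled with the features $\chi_i(w)=e^{-(w-c_i)^2}$, where $p\ge2$ and the centers $c_i$ are distinct. Their ratios are constant multiples of $e^{2(c_i-c_1)w}$. Exponentials with distinct rates are linearly independent, so
\[
r=1+\dim_{\mathbb Q}\spn_{\mathbb Q}\{c_2-c_1,\dots,c_p-c_1\}.
\]
The filter \eqref{eq:pq} needs $p$ states plus one for each distinct sum $c_i+c_j$. It meets \eqref{eq:bound} in both cases of Table~\ref{tab:gauss}. The second case covers almost every choice of centers.

\begin{table}[h]
\centering
\caption{Minimal Order under Assumption~\ref{ass:analytic}}\label{tab:gauss}
\begin{tabular}{|c|c|c|c|}\hline
Centers & $r$ & Order & $p=100$\\\hline
Equally spaced & $2$ & $3p-1$ & $299$\\\hline
$c_i-c_1$ independent over $\mathbb Q$ & $p$ & $p(p+3)/2$ & $5150$\\\hline
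\end{tabular}
\end{table}

An arbitrarily small change of the centers thus takes the minimal order from linear to quadratic. In either case, $p$ suitably chosen samples $(w_i,y_i)$ determine $\theta$, so a history stack \cite{chowdhary} stores only $2p$ numbers. The advantage of sampling over every time-invariant analytic filter can therefore grow in proportion to $p$.

\subsection{An Exponential with an Offset}

Consider the model
\begin{equation}\label{eq:exp}
y=\theta_1+e^{\theta_2w}.
\end{equation}
For $\theta_2>0$, two samples at distinct positive values of $w$ determine both parameters.

\begin{Corollary}
For any nonempty connected open sets $W\subset\R$ and $\Theta\subset\R^2$, no law satisfying Assumption~\ref{ass:analytic} is exact for \eqref{eq:exp}, whatever its order.
\end{Corollary}

\begin{proof}
Otherwise Theorem~\ref{thm:form} gives a feature map $\nu$ for which $V$ is injective, analytic and of constant dimension near some $\theta^0$ with $\theta_2^0\ne0$. Let $\Pi(\theta)$ be the orthogonal projector onto $V(\theta)^\perp$. Its entries extend holomorphically to a polydisc around $\theta^0$ and span a finite-dimensional complex space $\mathcal F$.

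For $\theta\ne\theta^0$ we have $V(\theta^0)\not\subset V(\theta)$. Hence, for all $w$ in some interval, a component of $\theta\mapsto\Pi(\theta)\nu(w,\psi(w,\theta^0))$ is a nonzero element of $\mathcal F$. It vanishes wherever $\psi(w,\theta)=\psi(w,\theta^0)$, that is, along the curve
\begin{equation}\label{eq:curve}
s\mapsto\theta^0+\big(A(1-e^{ws}),\,s\big)
\end{equation}
with $A=e^{\theta_2^0w}$.

Restrict a basis of $\mathcal F$ to \eqref{eq:curve} and form the matrix of Taylor coefficients in $s$. Linear dependence along the curve means that all maximal minors vanish, and these minors are polynomials in $(A,w)$. The functions $w$ and $e^{\theta_2^0w}$ are algebraically independent. The dependence therefore holds for all $(A,w)\in\C^2$.

Fix a small $A>0$, take $w=\mathrm i\omega$, and let $\omega\to\infty$. For a small $\varepsilon>0$, the arcs $|s|\le\varepsilon$ of \eqref{eq:curve} stay in the polydisc and become dense in the cylinder
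\[
|\theta_1-\theta_1^0-A|=A,\qquad\theta_2-\theta_2^0\in[-\varepsilon,\varepsilon].
\]
On each arc, some element of $\mathcal F$ of unit norm vanishes. A subsequential limit has unit norm and vanishes on the cylinder. The identity theorem, applied in each variable in turn, shows that it is zero. This is a contradiction.
\end{proof}

The restriction to the inputs $(w,y)$ matters here. If derivatives are available, \eqref{eq:exp} gives $\dot y=\theta_2\dot wy-\theta_1\theta_2\dot w$, which is a linear regression of the kind found in \cite{ljung}.

\section{Conclusion}

Among time-invariant analytic filters driven by $(w,y)$, Gramian filters identify, locally in the parameter, every analytic model that can be identified exactly. For unrestricted regressors, the filter used in \cite{black} has the smallest possible order in this class. Passing to $C^1$ filters saves exactly $p-1$ states when $\mu<T/p$.

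Three questions remain open. We do not know the exact order for feature sets on which \eqref{eq:pq} exceeds \eqref{eq:bound}. Theorems~\ref{thm:form} and~\ref{thm:order} do not cover filters that also receive $\dot w$. Finally, both order bounds use the invertibility of the flow. They apply when the state of the smooth filter determines $\theta$, as in \cite{black}, and make no claim about laws in which resets or non-Lipschitz states take part in storing the data.

\end{document}
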